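# How much can $k$ moment restrictions improve the estimation of the conditional error distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $Y=m(X)+\varepsilon$ with a scalar covariate, suppose that $k$ restrictions $E[g_j(\varepsilon)\mid X]=0$ are known. We determine how small the minimax Kolmogorov risk for $F_{\varepsilon|X}(\cdot|x)$ can be made by the best choice of $g_1,\dots,g_k$, among all functions centred under a given regular error law. Let $m$ and $F_{\varepsilon|X}$ have bounded second derivatives in the covariate, and let the error density lie in a weighted Hölder ball of order $\gamma\in[0,1]$. Then the optimal order is
$$\min\Big\{\Big(\frac{\log k}{nk}\Big)^{2/5}+n^{-2/5}k^{-\gamma},\ k^{-1-\gamma}\Big\}.$$
The middle term is absent when the errors are observed. If $\gamma\ge2/5$, $k\to\infty$ and the first term is negligible against the last, we also find the exact constant. Trigonometric restrictions approach it, while known quantiles miss it by a factor of at least $1.43$. Under a uniform, tail-weighted version of the stronger smoothness conditions of Kiwitt & Neumeyer (2010), root-$n$ accuracy requires, and is achieved with, order $n^{1/6}(\log n)^{2/3}$ restrictions.

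AMS Classification: Primary 62G08, Secondary 62C20, 62G30

Keywords and Phrases: auxiliary information, empirical likelihood, exact minimax constant, lower bound, residuals

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\tag{1.1}$$
and write $F(y|t)=P(\varepsilon\le y\mid X=t)$. Kiwitt & Neumeyer (2010) estimate $F(\cdot|x)$ at a fixed point $x$ by smoothing residuals. They then reweight the residuals by empirical likelihood in order to use additional information, such as
$$E[g(\varepsilon)\mid X=t]=0\quad\text{for all }t,\qquad g=(g_1,\dots,g_k)^\top.\tag{1.2}$$
Both estimators converge at the rate $n^{-2/5}$. Reweighting reduces the asymptotic variance when the errors are observed, but for residuals these authors obtain no general conclusion. In their examples the gain depends strongly on $g$. We therefore ask how much can be gained from $k$ restrictions when both the restrictions and the estimator are chosen in the best possible way.

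For fixed unconditional restrictions and directly observed data, Qin & Lawless (1994) show that empirical likelihood is efficient. Versions for residuals are studied by Kiwitt, Nagel & Neumeyer (2008) and Oryshchenko & Smith (2019), and known cell probabilities by Albertus & Berthet (2019). Hjort, McKeague & Van Keilegom (2009) and Wang & Peng (2023) allow the number of restrictions to grow. In these papers the restrictions are given, and we know of no earlier minimax bound for this problem that is sharp in $k$ and holds for all of them. An unknown mean is known to slow down variance estimation when it is very rough [see Shen, Gao, Witten & Han (2020)]. The loss found here occurs although $m$ is twice differentiable.

Our methods draw on two other lines of work. Exact constants in the supremum norm, and their connection with optimal recovery, are due to Korostelev (1993) and Donoho (1994). The order $(k^{-1}\log k)^{1/2}$ is familiar from the linear approximation of Brownian motion [Maiorov & Wasilkowski (1996)], and bounding uniform widths by a trace goes back to Ismagilov (1968).

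Section 2 gives the optimal order for all $k$. Section 3 shows that an empirical likelihood estimator attains it wherever the sample is needed, and gives the exact constant. Section 4 compares particular restrictions, and section 5 concludes. Assumptions and proofs are collected in an appendix.

## 2 Optimal rates under $k$ restrictions

We use two kinds of smoothness classes, defined precisely in section A. In $\mathcal P_\gamma$, $0\le\gamma\le1$, the function $m$ has a bounded second derivative, $|\partial_t^2F(y|t)|\le L$, and the density $f(\cdot|t)$ is $\gamma$-Hölder with a polynomial tail weight. The case $\gamma=0$ requires no continuity of the density. In the subclass $\mathcal P_*\subset\mathcal P_1$ the density itself has a bounded second derivative in $t$, as Kiwitt & Neumeyer (2010) assume.

Restrictions such as $E[\varepsilon^2\mid X]=0$ make the problem degenerate. To exclude them we fix a regular centred law $F_0$, for instance a normal law. Let $\mathcal G_k$ be the set of all $F_0$-integrable $g:\mathbb R\to\mathbb R^k$ with $\int g\,dF_0=0$. No smoothness or boundedness of $g$ is required. Let $\mathcal P(g)$ consist of the members of a class $\mathcal P$ that satisfy (1.2), and define
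$$R_n(g,\mathcal P)=\inf_{\hat F}\sup_{P\in\mathcal P(g)}E_P\|\hat F-F(\cdot|x)\|_\infty,\qquad R_{n,k}(\mathcal P)=\inf_{g\in\mathcal G_k}R_n(g,\mathcal P).$$
We write $R^\circ_{n,k}$ for the same quantity when $m$ is known, and put
$$\rho_{n,k}=\Big(\frac{\log k}{nk}\Big)^{2/5}.$$

**Theorem 2.1** *Under the assumptions of section A the following hold for all $n\ge n_0$ and $k\ge2$, with constants independent of $n$ and $k$.*

*(a)* $R_{n,k}(\mathcal P_\gamma)\asymp\min\{\rho_{n,k}+n^{-2/5}k^{-\gamma},\ k^{-1-\gamma}\}$.

*(b)* $R^\circ_{n,k}(\mathcal P_\gamma)\asymp\min\{\rho_{n,k},\ k^{-1-\gamma}\}$.

*(c)* $R_{n,k}(\mathcal P_*)\asymp R^\circ_{n,k}(\mathcal P_*)\asymp\min\{\rho_{n,k}k^{-1/5},\ k^{-2}\}$.

See sections B.1 and B.2 for the proof.

**Remark 2.2** The term $k^{-1-\gamma}$ is the accuracy that the restrictions provide without any data. For $\gamma=0$, part (a) reads
$$R_{n,k}(\mathcal P_0)\asymp\min\{n^{-2/5},k^{-1}\}.$$
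Thus the sample and the restrictions together are no better in order than the better of the two alone. With observed errors they reinforce each other: for $k\asymp n^{2/5}$, part (b) gives $n^{-14/25}(\log n)^{2/5}$ in place of $n^{-2/5}$. The proof exploits a ripple in the density that $g$ cannot detect. The data may reveal its position on the scale of $Y$, but its position on the scale of $\varepsilon$ is as uncertain as $m(x)$.

**Remark 2.3** The lower bounds also cover $F_0$-centred restrictions $g(\varepsilon,t)$ that depend on the covariate. One takes $k$ to be the dimension of the span of all functions $g_j(\cdot,t)$ and applies the theorem to a basis. Counting components would not do. If a function $a$ takes every real value in every neighbourhood of $x$, then the single restriction $F(a(t)|t)=F_0(a(t))$ forces $F(\cdot|x)=F_0$ by continuity in $t$.

## 3 Empirical likelihood estimation and the exact constant

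Put $\tau=0$ for the class $\mathcal P_\gamma$, and $\tau=\gamma=1$ for $\mathcal P_*$. Choose the bandwidths
$$h=\Big(\frac{k^{2\tau}\log k}{nk}\Big)^{1/5},\qquad b=\max\{h,n^{-1/5}\}.\tag{3.1}$$
Let $\hat m(t)=\hat a_0+\hat a_1(t-x)$ be the least squares line for the observations with $|X_i-x|\le b$. Its coefficients are truncated to $[-M,M]$, with $M$ from section A, and are set to zero if they are not unique. The residuals are $\hat\varepsilon_i=Y_i-\hat m(X_i)$.

Let $W$ be the standard Cauchy law. Divide the line into intervals $J_0,\dots,J_k$ of equal $W$-probability, and suppose that the probabilities $\pi_j=F(J_j|x)$ are known. These are $k$ restrictions. Define
$$\hat F_n^*(y)=\sum_{j=0}^k\pi_j\,\frac{\#\{i:|X_i-x|\le h,\ \hat\varepsilon_i\in J_j,\ \hat\varepsilon_i\le y\}}{\#\{i:|X_i-x|\le h,\ \hat\varepsilon_i\in J_j\}}.$$
If a cell is empty, its mass is placed at any fixed point of that cell. With a uniform kernel the empirical likelihood weights are constant within cells. So $\hat F_n^*$ is the estimator of Kiwitt & Neumeyer (2010) for this kernel and these residuals, whenever that estimator exists.

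**Theorem 3.1** *Under the assumptions of section A, for $n\ge n_0$ and $k\ge2$, the following hold uniformly over $\mathcal P_\gamma$, respectively $\mathcal P_*$, whatever the values $\pi_j$ are.*

*(a) If $\rho_{n,k}k^{-\tau/5}\le k^{-1-\gamma}$, then*
$$E\|\hat F_n^*-F(\cdot|x)\|_\infty\le C\big(\rho_{n,k}k^{-\tau/5}+n^{-2/5}k^{-\gamma}\big).$$
*The second term can be omitted if the true errors are used.*

*(b) Interpolating the known values of $F(\cdot|x)$ linearly in $W(y)$ has error at most $Ck^{-1-\gamma}$.*

The best constant needs different restrictions. Let
$$C_*=\min\Big\{\int\varphi^2:\ \varphi(0)=1,\ |\varphi''|\le1\Big\}\approx1.53.\tag{3.2}$$

**Theorem 3.2** *Under the assumptions of section A, let $2/5\le\gamma\le1$, $k=k_n\to\infty$ and $\rho_{n,k}=o(k^{-1-\gamma})$. Then*
$$R_{n,k}(\mathcal P_\gamma)\sim R^\circ_{n,k}(\mathcal P_\gamma)\sim a_n:=L^{1/5}\Big(\frac{2\log k}{\pi^2C_*f_X(x)\,nk}\Big)^{2/5}.$$
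*For small $\eta>0$ let $G=(1-\eta)F_0+\eta W$. The $F_0$-centred versions of $\cos(2\pi jG)$ and $\sin(2\pi jG)$, $1\le j\le k/2$, give risk at most $(1+O(\eta)+o(1))a_n$.*

The proofs are in sections B.2 and B.3.

**Remark 3.3** The threshold $2/5$ is exact. If $\gamma<2/5$ and $k_n$ satisfies the same two conditions, then $R_{n,k}(\mathcal P_\gamma)/R^\circ_{n,k}(\mathcal P_\gamma)\to\infty$ by Theorem 2.1.

## 4 Comparison of restrictions

The examples of Kiwitt & Neumeyer (2010) involve quantiles and power moments. Both can be compared with the optimum.

**Proposition 4.1** *Let the assumptions of section A hold.*

*(a) In the setting of Theorem 3.2, let $g_j(y)=I\{y\le q_j\}-F_0(q_j)$ for arbitrary points $q_1,\dots,q_k$, which may depend on $n$. Then*
$$\liminf_{n\to\infty}R_n(g,\mathcal P_\gamma)/a_n\ge(\pi^2/4)^{2/5}>1.43.$$

*(b) Let $F_0$ be standard normal and $g_j(y)=y^j-\int z^j\,dF_0(z)$, $j\le k$. For $n\ge n_0$ and $k\ge\log n$,*
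$$R_n(g,\mathcal P_*)\asymp R_{n,\lceil\sqrt k\rceil}(\mathcal P_*).$$

**Example 1.** In $\mathcal P_*$, Theorem 2.1(c) shows that the risk can be made $O(n^{-1/2})$ if and only if $k\gtrsim n^{1/6}(\log n)^{2/3}$.

**Example 2.** If the information is that the first $k$ conditional moments are those of the standard normal law, the same accuracy in $\mathcal P_*$ is possible if and only if $k\gtrsim n^{1/3}(\log n)^{4/3}$.

## 5 Conclusion

Over the classes considered, no estimator based on any $k$ restrictions improves in order on empirical likelihood with $k$ well-placed cell probabilities, or on their interpolation when $k$ is very large. In $\mathcal P_\gamma$, for growing $k$ with $\rho_{n,k}=o(k^{-1-\gamma})$, not knowing $m$ is asymptotically free if and only if $\gamma\ge2/5$. We have not determined the exact constant for $\mathcal P_*$ or for $\gamma<2/5$.

## A Technical assumptions

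The point $x\in(0,1)$, the constants $L,M>0$ and $\gamma\in[0,1]$, and the covariate density $f_X$ are fixed. The density $f_X$ is positive and Lipschitz on its support $[0,1]$. We identify distribution functions with their measures. A bound $|v''|\le c$ means that $v'$ is Lipschitz with constant $c$. Put
$$w(y)=W'(y)=\frac1{\pi(1+y^2)},\qquad [v]_\gamma=\sup_{y\ne y'}\frac{|v(y)-v(y')|}{|y-y'|^\gamma},\qquad \|f\|_{(\gamma)}=\|f/w^2\|_\infty+[f/w^2]_\gamma.$$

**Smoothness classes.** The class $\mathcal P_\gamma$ consists of the models (1.1) satisfying the following conditions for all $y\in\mathbb R$ and $t\in[0,1]$.

- (A1) $|m|,|m'|,|m''|\le M$.
- (A2) $F(\cdot|t)$ has mean zero and a density with $\|f(\cdot|t)\|_{(\gamma)}\le M$.
- (A3) $|\partial_t^2F(y|t)|\le L$.

The class $\mathcal P_*$ consists of the members of $\mathcal P_1$ with $|\partial_t^2f(y|t)|\le Lw(y)$. This bound implies (A3).

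**Reference law.** $F_0$ has mean zero and a positive, continuously differentiable density $f_0$ with $\int f_0'^2/f_0<\infty$ and $\|f_0\|_{(\gamma)}<M$. Every nondegenerate centred normal law qualifies if $M$ is large enough.

## B Proofs

Constants $c,C>0$ may depend on the fixed quantities and on $\eta$, but not on $n$, $k$ or $g$. The constants implicit in $O(\eta)$ are absolute. We write $\tilde g(y)=(y,g(y)^\top)^\top$. Adding to $F_0$ a function $\psi$ with $\psi(\pm\infty)=0$ and $\int\tilde g\psi'=0$ preserves both the zero mean and (1.2).

The first lemma supplies such perturbations for an arbitrary $g$.

**Lemma B.1** *Let $0<\eta<1/10$, $k\ge k_0(\eta)$, $g\in\mathcal G_k$ and $r=\lfloor k/\log^4k\rfloor$. There are compactly supported $C^2$ functions $\psi_1,\dots,\psi_r$, points $y_1,\dots,y_r$ and a set $\Theta\subset\{-1,1\}^r$ with the following properties.*

*(i) $\int\tilde g\psi_j'=0$, $\|\psi_j\|_\infty=1$, and $\|\psi_i-\psi_j\|_\infty\ge1$ for $i\ne j$.*

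*(ii) $\int\psi_i'\psi_j'/f_0=0$ for $i\ne j$, and $ck\le\int\psi_j'^2/f_0\le(1+O(\eta))\pi^2k$.*

*(iii) $2^{-r}|\Theta|\to1$ as $k\to\infty$, uniformly in $g$. For $\theta\in\Theta$, the sum $\Psi_\theta=\sum_j\theta_j\psi_j$ satisfies $\|\Psi_\theta\|_\infty\le1+\eta$ and $\theta_j\Psi_\theta(y_j)\ge1-\eta$ for all $j$.*

*(iv) Every $\psi$ in the span of the $\psi_j$ satisfies $|\psi^{(l)}|\le Ck^l\|\psi\|_\infty f_0$ for $l=1,2$.*

**Proof.** Let $N=\lceil k/\eta\rceil$ and $u_i=\eta+(1-2\eta)i/N$. Fix a smooth nondecreasing $\lambda$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $\int\lambda'^2\le1+\eta$. For $a=(a_0,\dots,a_N)$ with $a_0=a_N=0$ put
$$\psi_a(y)=a_{i-1}+(a_i-a_{i-1})\,\lambda\Big(\frac{F_0(y)-u_{i-1}}{u_i-u_{i-1}}\Big)\quad\text{if }u_{i-1}\le F_0(y)\le u_i,$$
and $\psi_a=0$ elsewhere. These functions satisfy (iv) and $\|\psi_a\|_\infty=\|a\|_\infty$. Moreover
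$$\int\frac{\psi_a'^2}{f_0}=\frac{N\int\lambda'^2}{1-2\eta}\,Q(a),\qquad Q(a)=\sum_{i=1}^N(a_i-a_{i-1})^2.$$

The eigenvalues of $Q$ are $4\sin^2(\pi l/2N)\le\pi^2l^2/N^2$, $1\le l<N$. Let $E$ be a subspace of codimension at most $d<N-1$, and let $(e_l)$ be an eigenbasis of the restriction of $Q$ to $E$, scaled so that $Q(e_l)=1$. By eigenvalue interlacing,
$$\sum_i\sum_le_{l,i}^2\ge\sum_{l=d+1}^{N-1}\frac{N^2}{\pi^2l^2}\ge\frac{N^2}{\pi^2}\Big(\frac1{d+1}-\frac1N\Big).$$
Choose $i$ to maximize $v=\sum_le_{l,i}^2$. The vector $a=\sum_le_{l,i}e_l$ has $a_i=Q(a)=v$. After rescaling we obtain $a\in E$ with
$$\|a\|_\infty=\max_ia_i=1,\qquad NQ(a)\le\pi^2\Big(\frac1{d+1}-\frac1N\Big)^{-1}.\tag{B.1}$$

Let $q=\lceil\eta^{-2}\rceil$. We choose $a^1,\dots,a^r$ successively by (B.1). At step $j$ the subspace is given by four sets of conditions:

- $\int\tilde g\psi_a'=0$;
- $a_i=0$ whenever $q$ divides $i$;
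- $a$ is $Q$-orthogonal to $a^1,\dots,a^{j-1}$;
- $a_i=0$ on $Z_j=\{i:\sum_{l<j}(a_i^l)^2>\log^{-2}k\}$.

The second condition and the Cauchy–Schwarz inequality give $\|a\|_\infty^2\le qQ(a)$ and $\sum_ia_i^2\le q^2Q(a)$. If $Q(a^l)\le2$ for all $l<j$, then $|Z_j|\le2q^2r\log^2k=o(k)$. For large $k$ the total number $d$ of conditions therefore satisfies $d+1\le(1+3\eta)k$. Now (B.1) gives $NQ(a^j)\le(1+O(\eta))\pi^2k$ and $Q(a^j)\le2$, so the induction continues. With $\psi_j=\psi_{a^j}$ this proves (ii).

For a node $i$ let $j(i)$ be the last index with $a_i^j\ne0$, or $1$ if there is none. Then $i\notin Z_{j(i)}$, so
$$\sum_{l\ne j(i)}(a_i^l)^2\le\log^{-2}k.$$
Choose $i_j$ with $a^j_{i_j}=1$ and put $y_j=F_0^{-1}(u_{i_j})$. All later vectors vanish at $i_j$. Hence $j(i_j)=j$, and (i) follows.

Finally, let $\Theta$ be the set of $\theta$ with $|\sum_{l\ne j(i)}\theta_la_i^l|\le\eta$ for every $i$. These $\theta$ satisfy the inequalities in (iii). By Hoeffding's inequality, the proportion of other sign vectors is at most $2N\exp(-\eta^2\log^2k/2)\to0$. □

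### B.1 Proof of the lower bounds in Theorem 2.1

Fix smooth functions $\chi$ and $B$ with values in $[0,1]$. The function $\chi$ is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. The function $B$ is supported in $(0,1/2)$ and has maximum $1$.

**Lemma B.2** *Let $p\ge2$ and $r\ge\max\{4,\sqrt p\}$. Suppose that $\psi_1,\dots,\psi_r$ vanish at $\pm\infty$, are $1/2$-separated in the supremum norm, and satisfy*
$$\int\tilde g\psi_j'=0,\qquad\|\psi_j\|_\infty\le2,\qquad|\psi_j^{(l)}|\le Cp^lf_0\ \ (l=1,2),\qquad\int\psi_j'^2/f_0\le Cp.$$
*Then, even if $m=0$ is known, the minimax risk under (1.2) is at least $c\min\{\rho_{n,p}p^{-\tau/5},p^{-1-\gamma}\}$.*

**Proof.** Let $A$ be $c_0$ times this minimum, let $h=C_0(Ap^\tau)^{1/2}$, and define
$$F_j(y|t)=F_0(y)+A\chi((t-x)/h)\psi_j(y).$$
Since $f_0\le Mw^2$ and $|w'|\le w$, the function $\psi_j'/w^2$ is bounded by $Cp$ and its derivative by $Cp^2$. Hence
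$$\|\psi_j'\|_{(\gamma)}\le Cp^{1+\gamma}.\tag{B.2}$$
Take $C_0$ large enough to secure the smoothness in $t$. Then take $c_0$ small enough to secure (A2) and positivity of the densities. All the models now belong to the class and satisfy (1.2).

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence of each sample law from that under $F_0$ is at most
$$CnhA^2p\le Cc_0^{5/2}\log p.$$
For small $c_0$, Fano's inequality shows that every test of the $r$ hypotheses has maximal error probability at least $1/4$. The functions $F_j(\cdot|x)$ are $A/2$-separated, which gives the claim. □

We may assume $k$ large, by adding zero components to $g$. Lemma B.1 with $\eta=1/20$ and Lemma B.2 with $p=k$ then give the lower bounds in (b) and (c). The lower bound in (a) follows from that in (b) and the next result.

**Proposition B.3** *For every $g\in\mathcal G_k$ we have $R_n(g,\mathcal P_\gamma)\ge ck^{-\gamma}d$, where $d=\min\{n^{-2/5},k^{-1}\}$.*

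**Proof.** If $\gamma=0$, add zero components to $g$ until $k\ge n^{2/5}$. This changes $d$ by a factor of at most $2$. Put $q=1$ in that case, and $q=\lceil5(1+\gamma)/(2\gamma)\rceil$ otherwise. Let $N=(q+2)(k+1)+1$ and $\delta=c_1d$, with $c_1$ so small that $N\delta\le1/2$.

Consider $\psi(y)=\sum_{i=0}^{N-1}a_iB(Ny-i)$. The equations
$$\int\tilde g\,\psi^{(l)}=0\quad(1\le l\le q+1),\qquad\int\tilde g(y)\,\psi'(y+\delta)\,dy=0\tag{B.3}$$
are fewer than $N$, so they have a solution with $\|a\|_\infty=1$. Telescoping from a maximizer of $B$ gives $\|B(\cdot+s)-B\|_\infty\ge s$ for $0<s\le1/2$. The shifted differences of different bumps have disjoint supports. Thus $D=c_0k^{-1-\gamma}\psi$ satisfies
$$\|D(\cdot+\delta)-D\|_\infty\ge c_0k^{-\gamma}\delta,\qquad\|D^{(l)}\|_\infty\le Cc_0k^{l-1-\gamma}\quad(0\le l\le q+2).\tag{B.4}$$
We compare two models with regression functions $m_1=0$ and $m_2(t)=\delta\chi((t-x)/\sqrt d)$. Both satisfy (A1) for small $c_1$.

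*Case 1: $k^{1+\gamma}\ge n^{2/5}$.* With $\kappa(t)=\chi(2(t-x)/\sqrt d)$ let
$$F_1(y|t)=F_0(y)+\kappa(t)D(y),\qquad F_2(y|t)=F_0(y)+\kappa(t)D(y+\delta).$$
Both are centred and satisfy (1.2), by (B.3). For small $c_0$, positivity and (A2) follow from (B.4). So does (A3), because $k^{-1-\gamma}\le d$. Since $m_2=\delta$ on the support of $\kappa$, the conditional densities of $Y$ are
$$f_0(y)+\kappa(t)D'(y)\qquad\text{and}\qquad f_0(y-m_2(t))+\kappa(t)D'(y).\tag{B.5}$$
If $|z|\le\min\{u,v\}/2$, then $(\sqrt{u+z}-\sqrt{v+z})^2\le2(\sqrt u-\sqrt v)^2$. As $f_0$ has finite Fisher information, the squared Hellinger distance between the densities (B.5) is at most $Cm_2(t)^2$.

*Case 2: $k^{1+\gamma}<n^{2/5}$.* Here $\gamma>0$, $d=n^{-2/5}$ and $(kd)^q\le1/n$. Let
$$F_1(y|t)=F_0(y)+D(y),\qquad F_2(y|t)=F_0(y)+\sum_{l=0}^q\frac{m_2(t)^l}{l!}D^{(l)}(y).$$
Again (1.2), (A2) and positivity follow from (B.3) and (B.4). Condition (A3) holds for small $c_0$ because
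$$|\partial_t^2F_2|\le Cc_0d^{-1}k^{-1-\gamma}\sum_{l=1}^q(k\delta)^l\le Cc_0.$$
By Taylor's formula, $F_2(\cdot|x)$ differs from $F_0+D(\cdot+\delta)$ by $O(k^{-\gamma}\delta/n)$. Likewise, the densities of $Y$ are those in (B.5) with $\kappa=1$, up to an error $O(1/n)$ supported in a fixed bounded interval.

In both cases the squared Hellinger distance between the two sample laws is at most
$$Cn\sqrt d\,\delta^2+C/n\le Cc_1^2+C/n.$$
The two targets differ by at least $c_0k^{-\gamma}\delta/2$ for $n\ge n_0$. Le Cam's two-point inequality completes the proof when $c_1$ is small. □

### B.2 Proof of Theorem 3.1 and of the upper bounds in Theorem 2.1

**Lemma B.4** *Let $\|f\|_{(\gamma)}\le M$, $|s|\le3M$ and $G=(1-\eta)F_0+\eta W$ with $0<\eta\le1$. Then $|f(\cdot+s)|\le Cw$ and $|f(\cdot+s)-f|\le C|s|^\gamma w$. Both $v=f(\cdot+s)$ and $v=f/G'$ vanish at $\pm\infty$ and satisfy*
$$|v(y)-v(y')|\le C|W(y)-W(y')|^\gamma.$$

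**Proof.** The first two bounds follow from $|w'|\le w$. Both functions $v$ have the form $w\bar v$ with $\|\bar v\|_\infty+[\bar v]_\gamma\le C$; for the second use $G'/w=\eta+(1-\eta)f_0/w$. We have $|w(y)-w(y')|\le|W(y)-W(y')|$. If $w(y)\le w(y')$, then unimodality and $w\le1$ also give
$$w(y)|y-y'|^\gamma\le\big(w(y)|y-y'|\big)^\gamma\le|W(y)-W(y')|^\gamma.$$
These two inequalities yield the last claim. □

Write $\Delta=\hat m-m$ and $\|\Delta\|=\sup_{|t-x|\le b}|\Delta(t)|\le3M$. The error variances are bounded by (A2). Outside an event of probability $O(1/(nb))$, the rescaled Gram matrix of the least squares line has eigenvalues in $[c,C]$. The conditional bias of the line is then $O(b^2)$ and its standard deviation is $O((nb)^{-1/2})$. Truncation does not increase the errors of the coefficients. Since $b\ge n^{-1/5}$,
$$E\|\Delta\|\le Cb^2.\tag{B.6}$$

For a signed measure $\mu$, let $\omega_p(\mu)$ be the supremum of $|\mu(J)|$ over intervals with $W(J)\le1/p$. We use the following form of Corollary 5.1 of Chernozhukov, Chetverikov & Kato (2014). For a VC-subgraph class of bounded index, with bounded envelope $\bar\phi$ and $\sup_\phi P\phi^2\le\sigma^2\le P\bar\phi^2$,
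$$E\sup_\phi|(P_n-P)\phi|\le C\big(\sigma\sqrt{\Lambda/n}+\Lambda/n\big),\qquad\Lambda=\log(eP\bar\phi^2/\sigma^2).$$

Let $|\kappa|\le C$ vanish outside an interval of length $Ch$. For a line $\ell$ with coefficients in $[-M,M]$, put $\nu_\ell=(nh)^{-1}\sum_i\kappa(X_i)\delta_{Y_i-\ell(X_i)}$. The functions $\kappa(t)I\{y-\ell(t)\in J\}$ form a class of the above type. By Lemma B.4 their second moments are at most $Ch/p$ when $W(J)\le1/p$. Therefore, for $p\ge2$,
$$E\sup_\ell\omega_p(\nu_\ell-E\nu_\ell)\le C\Big(\sqrt{\frac{\log p}{nhp}}+\frac{\log p}{nh}\Big).\tag{B.7}$$
The same bound holds for the true errors.

Now let
$$\hat\nu=\frac1{nP(|X-x|\le h)}\sum_{|X_i-x|\le h}\delta_{\hat\varepsilon_i},\qquad\mu=\hat\nu-F(\cdot|x).$$
The hypothesis of Theorem 3.1(a) gives $h\le n^{-1/9}$, so all windows lie in $[0,1]$ for $n\ge n_0$. Let $J$ have endpoints $y<y'$ and $W(J)\le1/k$. By Lemma B.4,
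$$|F(J+\Delta(t)|t)-F(J|t)|=\Big|\int_0^{\Delta(t)}\big(f(y'+s|t)-f(y+s|t)\big)\,ds\Big|\le C|\Delta(t)|k^{-\gamma}.$$
The function $t\mapsto F(J|t)$ and its second derivative are $O(k^{-\tau})$, and hence so is its first derivative. As $f_X$ is Lipschitz, its average over the window differs from $F(J|x)$ by $O(h^2k^{-\tau})$. Since (B.7) is uniform in $\ell$, it applies to $\ell=\hat m$. We obtain
$$E\,\omega_k(\mu)\le C\Big(\sqrt{\frac{\log k}{nhk}}+\frac{\log k}{nh}+h^2k^{-\tau}+b^2k^{-\gamma}\Big)\le C\big(\rho_{n,k}k^{-\tau/5}+n^{-2/5}k^{-\gamma}\big).\tag{B.8}$$
The last step uses (3.1), $\tau\le\gamma$ and $\rho_{n,k}k^{-\tau/5}\le1/k$. For the true errors the term $b^2k^{-\gamma}$ is absent.

For $y\in J_j$ put $J=J_j\cap(-\infty,y]$. Let $\vartheta\in[0,1]$ be the share of the mass $\pi_j$ that $\hat F_n^*$ gives to $J$. Then $\hat\nu(J)=\vartheta\hat\nu(J_j)$, also when the cell is empty, and so
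$$\hat F_n^*(y)-F(y|x)=\vartheta\pi_j-F(J|x)=\mu(J)-\vartheta\mu(J_j).$$
This is at most $2\omega_k(\mu)$ in absolute value, which proves Theorem 3.1(a).

By Lemma B.4 with $\eta=1$, the derivative of $F(W^{-1}(\cdot)|x)$ has $[\,\cdot\,]_\gamma\le C$. This proves part (b). Taking $g_j=I_{J_j}-F_0(J_j)$ and the better of the two bounds gives all upper bounds in Theorem 2.1. □

### B.3 Proof of Theorem 3.2

Problem (3.2) has a minimizer $\varphi$ with compact support [Fuller (1961); see also Leonov (1997)]. Let $u(0)=0$ and $|u''|\le1$ on an interval containing this support. Each of $1\pm u$ extends to a compactly supported competitor in (3.2), so convexity gives $\int\varphi(1\pm u-\varphi)\ge0$. Hence $\int\varphi\ge C_*$, and the kernel $K=\varphi/\int\varphi$ satisfies
$$\Big|\int Ku\Big|\le1-\frac{C_*}{\int\varphi},\qquad\Big(C_*\int K^2\Big)^{1/2}=\frac{C_*}{\int\varphi}.\tag{B.9}$$
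The hypotheses of the theorem imply $k\le n^{2/5}$ eventually. Thus $ka_n=O(n^{-1/7})$.

**Lower bound.** Fix a small $\eta$ and any $g\in\mathcal G_k$, and apply Lemma B.1. Take $m=0$ and
$$F_\theta(y|t)=F_0(y)+A\varphi((t-x)/h)\Psi_\theta(y),\qquad A=(1-C_0\eta)a_n,\qquad h^2=(1+\eta)A/L.$$
For $\theta\in\Theta$ and large $n$ these models lie in $\mathcal P_\gamma(g)$. Indeed, (A3) follows from (iii), and (A2) follows as in (B.2) because $Ak^{1+\gamma}\to0$.

Let $P_0$ be the law of one observation under $F_0$. The density of $P_\theta$ with respect to $P_0$ is
$$p_\theta=1+\sum_j\theta_jz_j,\qquad z_j(t,y)=A\varphi((t-x)/h)\,\psi_j'(y)/f_0(y).$$
By (iv), $|z_j|\le\epsilon$ and $|p_\theta-1|\le\epsilon$ for $\theta\in\Theta$, where $\epsilon=CAk=O(n^{-1/7})$. By (ii) the $z_j$ are orthogonal in $L^2(P_0)$. For a sufficiently large absolute constant $C_0$ and large $n$, the numbers $s_j^2=n\int z_j^2\,dP_0$ satisfy
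$$1\le s_j^2\le2(1-\eta)\log r.\tag{B.10}$$

Let $\theta^j$ be $\theta$ with its $j$th sign reversed. For $\theta\in\Theta$ and large $n$, $P_{\theta^j}$ is a probability measure. Put $\ell_j=\log(dP^n_{\theta^j}/dP^n_\theta)$. We claim that for every fixed $T>0$,
$$P_\theta^n\big(\max_j\ell_j\le T\big)\to0\quad\text{uniformly in }\theta\in\Theta\text{ and }g.\tag{B.11}$$

Write $\ell_j=\sum_i\log(1+\xi_{ij})$, where $\xi_{ij}=-2\theta_j(z_j/p_\theta)(X_i,Y_i)$. Under $P_\theta$ these variables are centred and bounded by $3\epsilon$. By orthogonality, the covariance matrix $\Sigma$ of the sums $S_j=\sum_i\xi_{ij}$ satisfies
$$\frac4{1+\epsilon}\operatorname{diag}(s_j^2)\preceq\Sigma\preceq\frac4{1-\epsilon}\operatorname{diag}(s_j^2).$$
Bernstein's inequality gives $\sum_i\xi_{ij}^2\le\Sigma_{jj}+1$ for all $j$, outside an event of probability at most $r\exp(-c/(\epsilon^2\log k))\to0$. Expanding the logarithm, we then have $\ell_j\ge S_j-2s_j^2-1$ for all $j$.

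Next we use Proposition 2.1 of Chernozhukov, Chetverikov & Kato (2017) in the following form. Let $S$ be a sum of $n\ge4$ i.i.d. centred vectors in $\mathbb R^r$, $r\ge3$, whose coordinates are bounded by $3\epsilon$, and let each $S_j$ have variance at least $1$. Then the probabilities of rectangles under $S$ and under the centred Gaussian law with the same covariance differ by at most $C(\epsilon^2\log^7(rn))^{1/6}$. Here this bound tends to zero.

A $N(0,\Sigma)$ vector can be written as $Z'+Z''$. The coordinates of $Z'$ are independent $N(0,4s_j^2/(1+\epsilon))$ variables, and $Z''$ is centred Gaussian with variances $O(\epsilon\log k)$. Hence $\max_j|Z_j''|\to0$ in probability. With $\Phi$ the standard normal distribution function, the probability in (B.11) is therefore at most
$$\prod_j\Phi\Big(\sqrt{1+\epsilon}\,\Big(s_j+\frac{T+2}{2s_j}\Big)\Big)+o(1)\le\big(1-r^{-1+\eta/2}\big)^r+o(1)\to0,$$
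by (B.10). This proves (B.11).

For any estimator $\hat\theta$ and $\theta\in\Theta$, a change of measure gives
$$P^n_\theta(\hat\theta=\theta)\le P^n_\theta\big(\max_j\ell_j\le T\big)+e^{-T}\sum_jP^n_{\theta^j}(\hat\theta=\theta).$$
Sum over $\theta\in\Theta$ and group the last terms by the value of $\theta^j$. Within each group the events are disjoint, so
$$2^{-r}\sum_{\theta\in\Theta}P^n_\theta(\hat\theta=\theta)\le o(1)+e^{-T}.$$
Given $\hat F$, take $\hat\theta_j=\operatorname{sign}(\hat F(y_j)-F_0(y_j))$. By (iii), $\hat\theta\ne\theta$ implies a loss of at least $(1-\eta)A$. Letting $n\to\infty$, then $T\to\infty$ and then $\eta\to0$ yields $\liminf R^\circ_{n,k}(\mathcal P_\gamma)/a_n\ge1$.

**Upper bound.** Impose the trigonometric restrictions of the theorem. Let $l=\lfloor k/2\rfloor$ and $l'=\lfloor(1-\eta)l\rfloor$. Let $V$ be the de la Vallée Poussin kernel on $\mathbb R/\mathbb Z$ whose Fourier coefficients equal $1$ for $|j|\le l'$ and decrease linearly to $0$ at $|j|=l+1$. As a difference of multiples of two Fejér kernels, it satisfies $\|V\|_1\le2/\eta$. Jackson's theorem then gives, for periodic $H$,
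$$\|H-V*H\|_\infty\le Ck^{-\gamma}[H]_\gamma.\tag{B.12}$$

Let $\sigma(v)=\frac12-(v-\lfloor v\rfloor)$, whose Fourier series is $\sum_{j\ge1}\sin(2\pi jv)/(\pi j)$. The function $\zeta=\sigma-V*\sigma$ satisfies
$$\|\zeta\|_\infty\le C,\qquad\int_0^1\zeta^2\le\frac1{2\pi^2l'}=\frac{1+O(\eta)+o(1)}{\pi^2k}.\tag{B.13}$$
For $u,v\in(0,1)$ we have $I\{v\le u\}=u+\sigma(u-v)-\sigma(-v)$. Define
$$r_y(e)=\zeta(G(y)-G(e))-\zeta(-G(e)).$$
Then $I\{e\le y\}-r_y(e)$ is a trigonometric polynomial in $G(e)$ of degree at most $l$. Its conditional expectation $c(y)$ is therefore known and does not depend on $t$.

Compute $\hat m$ from $\lceil\eta n\rceil$ observations with $b=n^{-1/5}$. With the other $n'$ observations and $h=(a_n/L)^{1/2}=o(b)$, set
$$\tilde F(y)=c(y)+\frac1{n'h}\sum_i\kappa(X_i)\,r_y(\hat\varepsilon_i),\qquad\kappa(t)=\frac{K((t-x)/h)}{f_X(t)}.$$
We argue conditionally on $\hat m$.

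*Bias.* With the true errors, the mean of $\tilde F(y)$ would be $\int K(s)F(y|x+hs)\,ds$. By (A3) and (B.9), this is within $a_n(1-C_*/\int\varphi)$ of $F(y|x)$.

At covariate value $t$, using residuals changes the distribution function of $G(\varepsilon)$ by
$$H(v)=\int_0^{\Delta(t)}f(G^{-1}(v)+s|t)\,ds.$$
By Lemma B.4, $H$ extends periodically with $[H]_\gamma\le C\|\Delta\|$. Comparing Fourier coefficients shows that $\int\zeta(u-v)\,dH(v)=(H-V*H)(u)$. By (B.12) the additional bias is at most $Ck^{-\gamma}\|\Delta\|$. By (B.6) its expectation is $O(k^{-\gamma}n^{-2/5})$, which is $o(a_n)$ because $\gamma\ge2/5$ and $k\to\infty$.

*Stochastic term.* This term equals $Z(G(y))-Z(0)$, where $Z(u)$ is the centred version of
$$\frac1{n'h}\sum_i\kappa(X_i)\,\zeta(u-G(\hat\varepsilon_i)).$$
By Lemma B.4, $((f(\cdot|t)-f_0)/G')\circ G^{-1}$ is a periodic $\gamma$-Hölder function. By the restrictions its Fourier coefficients vanish for $|j|\le l$, so it is $O(k^{-\gamma})$ by (B.12). Also $f_0/G'\le1/(1-\eta)$. Using Lemma B.4 once more, the conditional density of $G(\hat\varepsilon_i)$ is at most
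$$\Gamma=1+O(\eta)+Ck^{-\gamma}+C\|\Delta\|^\gamma.$$
Together with (B.13) this gives
$$\operatorname{Var}Z(u)\le v_n:=(1+O(\eta)+o(1))\,\frac{\Gamma\int K^2}{\pi^2k\,nhf_X(x)}.$$

Let $p=k\lceil\log k\rceil$, and note that $\log p/(nh)=O(ka_n^2)=o(a_n)$. Bernstein's maximal inequality, the definition of $a_n$ and (B.9) give
$$E\max_{1\le j\le p}|Z(j/p)|\le\sqrt{2v_n\log(2p)}+\frac{C\log p}{nh}=(1+O(\eta)+o(1))\sqrt\Gamma\,\frac{C_*}{\int\varphi}\,a_n+o(a_n).$$
Moreover $E|Z(0)|\le\sqrt{v_n}=o(a_n)$.

It remains to pass from the grid to all $u$. For an arc $J=(u',u]$ we have $\zeta(u-\cdot)-\zeta(u'-\cdot)=I_J-V*I_J$. The last term is an integral of indicators of translates of $J$ against $V$. The preimage under $G$ of an arc of length at most $1/p$ consists of at most two intervals of $W$-probability at most $1/(\eta p)$. Hence (B.7) yields
$$E\sup_{|u-u'|\le1/p}|Z(u)-Z(u')|\le C\Big(\sqrt{\frac{\log p}{nhp}}+\frac{\log p}{nh}\Big)=o(a_n).$$

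Finally, $E\sqrt\Gamma\le1+O(\eta)+o(1)$ by (B.6). Adding the bias and the stochastic term, the risk of $\tilde F$ is at most $(1+O(\eta)+o(1))a_n$, uniformly over the restricted class. Since $R^\circ_{n,k}\le R_{n,k}$ and $\eta$ is arbitrary, the theorem follows. □

### B.4 Proof of Proposition 4.1

**(a)** On the scale $u=F_0(y)$, the $k$ points cut $[\eta,1-\eta]$ into at most $k+1$ gaps. These gaps contain at least $\eta k$ disjoint open intervals of length $(1-3\eta)/(k+1)$. Fix a smooth nonnegative function supported in $(0,1)$, with maximum $1$ and with integrated squared derivative at most $4+\eta$. Place a rescaled copy on each interval. As functions of $y$, all these bumps have integrals of order $1/k$.

With $r$ as in Lemma B.1, form $r$ disjoint groups of $s=\lfloor\eta k/r\rfloor\to\infty$ bumps. Let $\psi_j$ be the first bump of group $j$, minus $c_j$ times the sum of the others. Choose $c_j=O(1/s)$ so that $\int\psi_j=0$. Since $\psi_j$ also vanishes at every $q_i$, we have $\int\tilde g\psi_j'=0$. The correction increases $\int\psi_j'^2/f_0$ by a factor $1+O(1/s)$.

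All conclusions of Lemma B.1 now hold with $\Theta=\{-1,1\}^r$ and with $4$ in place of $\pi^2$. The lower bound in section B.3 used only these conclusions, so it gives the assertion.

**(b)** *Lower bound.* Let $H_i$ be the orthonormal Hermite functions. They satisfy
$$(e^{-y^2/2}H_i)'=-\sqrt{2i+2}\,e^{-y^2/2}H_{i+1}.$$
Mehler's formula gives $\sum_iz^iH_i(y)^2\le(\pi(1-z^2))^{-1/2}$ for $0<z<1$. Taking $z=1-1/k$ shows that $\sum_{i\le k+1}H_i(y)^2\le C\sqrt k$.

Let $p=\lceil C_0\sqrt k\rceil$ and $B_j(y)=B(py-j)$ for $0\le j<p$. Let $v_j$ be the $L^2$ projection of $e^{y^2/2}B_j$ onto the span of $H_0,\dots,H_{k-1}$, and put $\psi_j=B_j-e^{-y^2/2}v_j$. Then $\psi_j$ is orthogonal to all polynomials of degree less than $k$, so $\int\tilde g\psi_j'=0$.

The bound on $\sum H_i^2$ gives $\|v_j\|_2\le Ck^{1/4}/p$. By the derivative formula and the Cauchy–Schwarz inequality,
$$|(e^{-y^2/2}v_j)^{(l)}|\le\frac{Ck^{(l+1)/2}}p\,f_0\quad(l=0,1,2),\qquad\int\frac{((e^{-y^2/2}v_j)')^2}{f_0}\le Ck\|v_j\|_2^2\le Cp.$$
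For large $C_0$ we have $\|\psi_j-B_j\|_\infty\le1/4$. Lemma B.2 with $r=p$ now gives the lower bound.

*Upper bound.* Let $k'$ be the largest even integer not exceeding $k$, and let $T=e^{-3/2}\sqrt{k'}$. Write $F=F(\cdot|x)$. As the moments of $F$ and $F_0$ agree up to order $k'$, their characteristic functions differ at $z$ by at most
$$\frac{2(z^2/2)^{k'/2}}{(k'/2)!}\le2e^{-k'}(|z|/T)^{k'}.$$
Fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in $[-1,1]$, and put $\phi_T=T\phi(T\,\cdot)$. Fourier inversion gives
$$\|(F-F_0)*\phi_T\|_\infty\le Ce^{-k}.$$
Since $F-F_0$ has a Lipschitz derivative, it follows that $\|F-F_0\|_\infty\le CT^{-2}+Ce^{-k}\le C/k$. So the constant estimator $F_0$ has risk $O(p^{-2})$, where now $p=\lceil\sqrt k\rceil$.

If $\rho_{n,p}p^{-1/5}\le p^{-2}$, form $\hat\nu$ and $\mu$ as in section B.2 with $p$ in place of $k$. Estimate $F$ by $\hat\nu-\hat\nu*\phi_T+F_0*\phi_T$, read as distribution functions. The error is
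$$(\mu-\mu*\phi_T)+(F_0-F)*\phi_T.$$
An increment of $\mu$ over an interval of length $|s|/T$ is at most $C(1+|s|)\omega_p(\mu)$. The error is therefore at most $C\omega_p(\mu)+Ce^{-k}$. In this range $e^{-k}\le1/n\le C\rho_{n,p}p^{-1/5}$, so (B.8) bounds the risk by $C\rho_{n,p}p^{-1/5}$. Comparison with Theorem 2.1(c) completes the proof. □

## C References

M. Albertus and P. Berthet (2019). *Auxiliary information: the raking-ratio empirical process.* Electron. J. Stat. 13, 120–165.

V. Chernozhukov, D. Chetverikov and K. Kato (2014). *Gaussian approximation of suprema of empirical processes.* Ann. Statist. 42, 1564–1597.

V. Chernozhukov, D. Chetverikov and K. Kato (2017). *Central limit theorems and bootstrap in high dimensions.* Ann. Probab. 45, 2309–2352.

D. L. Donoho (1994). *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery.* Probab. Theory Related Fields 99, 145–170.

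A. T. Fuller (1961). *Relay control systems optimized for various performance criteria.* Proc. First IFAC Congress, Vol. 1, Butterworths, London, 510–519.

N. L. Hjort, I. W. McKeague and I. Van Keilegom (2009). *Extending the scope of empirical likelihood.* Ann. Statist. 37, 1079–1111.

R. S. Ismagilov (1968). *On n-dimensional diameters of compacts in a Hilbert space.* Funct. Anal. Appl. 2, 125–132.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Meth. Statist. 17, 241–260.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg.

A. P. Korostelev (1993). *An asymptotically minimax regression estimator in the uniform norm up to exact constant.* Theory Probab. Appl. 38, 737–743.

S. L. Leonov (1997). *On the solution of an optimal recovery problem and its applications in nonparametric regression.* Math. Meth. Statist. 6, 476–490.

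V. E. Maiorov and G. W. Wasilkowski (1996). *Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure.* J. Approx. Theory 84, 31–40.

V. Oryshchenko and R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Stat. 13, 3943–3984.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

Y. Shen, C. Gao, D. Witten and F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

S. Wang and H. Peng (2023). *Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints.* arXiv:2302.14768.
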